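# Minimax-Optimal Byzantine Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank aggregation in the Byzantine Bradley-Terry-Luce (BTL) model of Datar, Rajkumar and Augustine. Each edge of a graph $G(n,p)$ on $n$ objects is compared by $k$ voters. Up to a $(1-\epsilon)/2$ fraction of the population is controlled by an adversary who sees all the good votes. For $p=\Theta(\log n/n)$, the known guarantee needs $k=\Omega(\epsilon^{-2}\log n)$, and its bound on the relative $L_2$-error never falls below $\sqrt{\log\log n/\log n}$.

We give a polynomial-time algorithm with error $O(1/\sqrt{\epsilon knp})$ for all $1\le k\le n$ and $\epsilon\ge(\log n)^2/n$. For fixed $\epsilon$ this is the optimal rate without any adversary, and one vote per edge suffices. We prove a matching lower bound, including the dependence on $\epsilon$. More generally, for weights of bounded skew and $\epsilon\le1/2$, we determine the minimax error up to a constant factor for every $k$ and every population size. Finally, we show that a second round of queries removes the factor $1/\sqrt\epsilon$ from the leading term.

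## 1 Introduction

Rankings built from crowd-sourced pairwise comparisons are only as trustworthy as the crowd. The usual description of an honest crowd is the BTL model: object $i$ has a weight $w_i>0$ and is preferred to object $j$ with probability $w_i/(w_i+w_j)$. Datar, Rajkumar and Augustine [1] added an adversary to this model. Among $K$ voters, $F$ are *Byzantine*: they collude and answer as they please, knowing the weights, the algorithm and the votes of the *good* voters. That paper shows that the weights can be recovered when $F\le(1-\epsilon)K/2$, and that they cannot be when $F\ge K/2$. It leaves open whether sub-logarithmically many votes per pair suffice, and asks for a lower bound on the number of votes. We answer both questions by finding the optimal error.

### 1.1 Overview of our Results

Let $\tilde\pi$ be the normalized true weights, let $b$ bound their skew $\max_{i,j}w_i/w_j$, and write $\mathrm{err}(\pi)=\|\pi-\tilde\pi\|/\|\tilde\pi\|$. Our starting point is the guarantee for Fast Byzantine Spectral Ranking (FBSR).

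**Theorem 1 (Informal, from [1]).** *For $p=\Theta(\log n/n)$ and $k=\Omega(\epsilon^{-2}\log n)$, FBSR takes $O(n^2)$ time and, with high probability, achieves*
$$\mathrm{err}(\pi)=O\Big(b^{5/2}\max\Big\{\frac{\log n}{k},\sqrt{\frac{\log\log n}{\log n}}\Big\}\Big).$$

This bound is far from the rate $1/\sqrt{knp}$ that is available when all voters are good [2, 3]. We close the gap with an algorithm that we call Panel Spectral Ranking (PSR).

**Theorem 2 (Informal).** *For $p\ge32\log n/n$, $1\le k\le n$ and $\epsilon\ge(\log n)^2/n$, PSR achieves, with high probability,*
$$\mathrm{err}(\pi)=O\Big(\frac{b^2}{\sqrt{\epsilon knp}}\Big).$$
*Its running time is nearly linear in the number of votes when $b$, $k$ and $1/\epsilon$ are polylogarithmic in $n$.*

For larger $k$ or smaller $\epsilon$ a second term appears. Both terms are necessary for *passive* algorithms, which fix their queries in advance, as [1] requires.

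**Theorem 3 (Informal).** *For fixed $b\ge2$ and any $\epsilon\le1/2$, the smallest error that a passive algorithm can guarantee with probability $1-\delta$ is of order*
$$\min\Big\{1,\sqrt{\frac1{\epsilon knp}+\frac{m_*\log(2/\epsilon)}{kn^2p}}\Big\},\qquad m_*\asymp\min\Big\{K,\;k+\frac{\log(1/\delta)}{\epsilon^2}\Big\}.$$

The factor $1/\epsilon$ in the first term comes from passivity.

**Theorem 4 (Informal).** *With two rounds of queries, $k\ge2$ and a large enough population, the term $1/(\epsilon knp)$ can be replaced by $1/(knp)$.*

### 1.2 Related Works

Negahban, Oh and Shah [2] introduced Rank-Centrality and proved a lower bound of order $1/\sqrt{knp}$ in the honest model. Chen, Fan, Ma and Wang [3] showed that Rank-Centrality attains this rate.

The closest work to ours is [1], and we know of no later improvement in its model. Other work on adversarial ranking gives the adversary different powers. In Suh, Tan and Zhao [4], the dishonest voters follow the reversed BTL model. In Agarwal, Agarwal, Khanna and Patil [5], the adversary selects comparisons to corrupt rather than voters. The semi-random adversaries of [6, 7] act on the comparison graph rather than on the outcomes.

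Our algorithm uses several ideas from robust statistics.

- Treating all answers of one participant as a single sample goes back to the untrusted batches of Qiao and Valiant [8].
- Our spectral filter is a version of the SIFT list decoder of Diakonikolas, Kane, Kongsgaard, Li and Tian [9].
- Passing from bounded subset sums to a large subset with bounded covariance is an idea of Steinhardt, Charikar and Valiant [10]. We carry it out by Pietsch factorization, as in Tropp [11].
- Our last step is a median-of-means tournament [12] in the min-max form of Lecué and Lerasle [13]. Pruning a decoded list by a tournament is also an established technique; see for example [14].

Mean estimation with nearly half of the samples corrupted is studied by Chen, Sridharan and Steurer [15], who obtain a $\sqrt{\log(1/\epsilon)}$ dependence for Gaussians, and by Peng and Neykov [16]. In our setting the learner chooses how to divide the comparisons among the voters, so the lower bounds must cover every such division. Moreover, a single voter may see only a few objects, so the upper bound must handle sparse, non-Gaussian data.

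## 2 Problem Setting

We use the model of [1]. There are $n\ge2$ objects and a connected comparison graph $G=([n],E)$. The weights satisfy $\max_{i,j}w_i/w_j\le b$, where $b\ge2$, and $\tilde\pi=w/\sum_iw_i$. Of the $K$ voters, at most $(1-\epsilon)K/2$ are Byzantine, where $0<\epsilon\le1$. As in [1], the Byzantine set is fixed before the learner makes its random choices.

Before seeing any vote, the learner assigns each edge to at most $k$ voters of its choice. A voter always repeats its answer to a repeated query, so we take $k\le K$. Good voters answer independently according to the BTL model. The Byzantine answers may depend on the weights, the algorithm, all queries and all good votes.

We write $N=k|E|$ for the vote budget. Let $L$ be the Laplacian of $G$, $\lambda$ its smallest nonzero eigenvalue and $d_{\max}$ the maximum degree. Put $\kappa=d_{\max}/\lambda$. Since $\|L\|\le2d_{\max}$, we have $\kappa\ge1/2$. For a failure probability $\delta\in[e^{-n},1/2]$, define
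$$m_*=\min\big\{K,\ \max\{k,\lceil8\epsilon^{-2}\log(2/\delta)\rceil\}\big\}.$$
Logarithms are natural, and unmarked norms are Euclidean or spectral.

## 3 Results for Erdős-Rényi Graphs and Other Expanders

The graph enters our upper bound only through $|E|$ and $\kappa$. We therefore work with a fixed graph and then specialize to $G(n,p)$.

### 3.1 Panel Spectral Ranking

FBSR needs an honest majority among the $k$ voters who answer each group of pairs, which is why its $k$ is logarithmic. PSR draws one panel of $m$ voters for the whole graph, and only the panel needs an honest majority. Many individual edges may receive no good vote at all.

Orient the edges arbitrarily. For $e=(i,j)$, let $\chi_e\in\mathbb R^n$ have $+1$ in position $i$, $-1$ in position $j$ and zeros elsewhere. For $x\in\mathbb R^n$ write $x_e=x_i-x_j$. Define
$$\Phi(x)=\sum_{e\in E}2\log\cosh(x_e/2),\qquad \mathcal B=\{x\in\mathbf 1^\perp:\ \max_ix_i-\min_ix_i\le\log b\}.$$
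Let $\theta\in\mathcal B$ be the centered vector of log-weights, and let $\mu=\nabla\Phi(\theta)$. Record the vote of $v$ on $e=(i,j)$ as $y_{v,e}=1$ if $i$ wins and $y_{v,e}=-1$ otherwise. Finally, put
$$\sigma^2=512\,d_{\max}(m+4n)/k.$$

> **Algorithm 1: Panel Spectral Ranking**
>
> **Require:** $G$, $k$, $b$ and a panel size $m$ with $k\le m\le K$.
>
> 1. **Query.** Draw a uniformly random panel of $m$ distinct voters. Independently for each edge $e$, ask a uniformly random $k$-subset $A_e$ of the panel. For each panelist $v$, form the net-win vector
> $$X_v=\frac mk\sum_{e:\,v\in A_e}y_{v,e}\,\chi_e .$$
> 2. **Filter.** Start with weights $a_v=1$, and maintain
> $$\bar X=\frac{\sum_va_vX_v}{\sum_va_v},\qquad\Sigma=\sum_va_v(X_v-\bar X)(X_v-\bar X)^\top .$$
> While $\Sigma$ has at least 16 eigenvalues above $16m\sigma^2$, take its top 16 orthonormal eigenvectors $u_j$, with eigenvalues $\lambda_j$, and set
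> $$\tau_v=\sum_{j=1}^{16}\frac{\langle u_j,X_v-\bar X\rangle^2}{\lambda_j},\qquad a_v\leftarrow a_v\Big(1-\frac{\tau_v}{\max_{v':a_{v'}>0}\tau_{v'}}\Big).$$
> 3. **Nominate.** Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $16m\sigma^2$. For each panelist $v$, put $z_v=\bar X+P(X_v-\bar X)$ and minimize $\Phi(x)-\langle z_v,x\rangle$ over $\mathcal B$ to additive accuracy $n/k$. Let $\mathcal C$ be the set of resulting candidates.
> 4. **Runoff.** With $f_v(x)=\Phi(x)-\langle X_v,x\rangle$, choose
> $$\hat\theta\in\arg\min_{x\in\mathcal C}\ \max_{x'\in\mathcal C}\ \operatorname{med}_v\big[f_v(x)-f_v(x')\big].$$
>
> **Output:** $\pi_i=e^{\hat\theta_i}/\sum_je^{\hat\theta_j}$.

For even $m$, the median is the average of the two middle values.

#### 3.1.1 Analysis

Complete proofs are in Appendices A.1 to A.4. A good vote on $e$ has mean $\tanh(\theta_e/2)$, so $\mathbb EX_v=\mu$ for every good panelist. Let $H$ be the set of good panelists, and let $Z_v=X_v-\mu$ for every panelist. On $\mathbf 1^\perp$ we use the norms $\|u\|_L=(\sum_eu_e^2)^{1/2}$ and $\|u\|_E=\max_e|u_e|$. Set
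$$s=\Big\lceil\frac{\epsilon m}4\Big\rceil,\qquad R=\frac{16}k\Big(\frac n\epsilon+m\log\frac2\epsilon\Big),\qquad\nu(u)=\sqrt{8R}\,\|u\|_L+2R\,\|u\|_E .$$
The first lemma contains all the probability in the argument, and it does not involve the Byzantine answers.

**Lemma 5.** *If $m_*\le m\le K$, then with probability at least $1-\delta$ all of the following hold.*

*(i) $|H|\ge(1/2+\epsilon/4)m$.*

*(ii) Some $I\subseteq H$ with $|I|\ge m/4$ satisfies $\|\sum_{v\in I}Z_vZ_v^\top\|\le m\sigma^2$.*

*(iii) $\frac1s\sum_{v\in S}\langle u,Z_v\rangle\le\nu(u)$ for all $u\in\mathbf 1^\perp$ and all $S\subseteq H$ of size $s$.*

The next two lemmas hold whatever the Byzantine voters do. We measure the quality of a candidate by
$$\mathcal D(x)=\Phi(x)-\Phi(\theta)-\langle\mu,x-\theta\rangle\ge0 .$$

**Lemma 6.** *Under (ii), the filter stops within $m$ rounds, and some panelist $v$ has $\|z_v-\mu\|^2\le260\sigma^2$.*

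**Lemma 7.** *Under (i) and (iii), $\mathcal D(\hat\theta)\le6\min_{x\in\mathcal C}\mathcal D(x)+160\,bR$.*

Together they give our main theorem.

**Theorem 8.** *There is an absolute constant $C$ such that, for every connected $G$, every $1\le k\le K$ and every $m_*\le m\le K$, PSR satisfies*
$$\frac{\|\pi-\tilde\pi\|}{\|\tilde\pi\|}\le C\,b^2\kappa\sqrt{\frac{n/\epsilon+m\log(2/\epsilon)}{N}}$$
*with probability at least $1-\delta$, against every Byzantine strategy. It uses $O(m^4+b\kappa\,mN\log^2(bN))$ arithmetic operations, counting an $m\times m$ eigendecomposition as $O(m^3)$.*

*Proof Sketch.* The function $\Phi$ is strongly convex on $\mathcal B$, so Lemma 6 yields a candidate with $\mathcal D=O(b\kappa(n+m)/k)$. This step loses nothing as $\epsilon\to0$. By Lemma 7, the winner of the runoff is worse by at most a constant factor and an additive $O(bR)$. Strong convexity then turns the bound on $\mathcal D$ into a bound on the weights. ∎

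**Corollary 9.** *Let $G\sim G(n,p)$ with $np\ge32\log n$, and take $m=m_*$. With probability at least $1-\delta-2ne^{-np/16}$,*
$$\mathrm{err}(\pi)=O\bigg(b^2\sqrt{\frac1{\epsilon knp}+\frac{m_*\log(2/\epsilon)}{kn^2p}}\bigg).$$
*If $\delta\ge n^{-O(1)}$, $k\le n$ and $\epsilon\ge(\log n)^2/n$, this is $O(b^2/\sqrt{\epsilon knp})$.*

**Remark.** PSR uses $\epsilon$ only to choose the panel size. It does not need to know $b$ either: Appendix A.4 removes that assumption in polynomial time, losing a constant factor in the error.

### 3.2 Impossibility Results and Optimality of PSR

An *instance* consists of weights, a Byzantine set and a Byzantine strategy. The following bounds hold on every graph and for every randomized assignment of pairs to voters.

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $n\ge100$, and let $F=(1-\epsilon)K/2$ be an integer. Consider a passive algorithm that makes at most $N$ queries in total and at most $\ell$ queries to any one voter.*

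*(a) On some instance with skew at most 2 and $F$ Byzantine voters, with probability at least $1/4$,*
$$\mathrm{err}(\pi)>c\min\Big\{1,\sqrt{\frac n{\epsilon N}}\Big\}.$$

*(b) Suppose $\epsilon\le1/2$ and $\delta\le1/32$, and let $m_0=\min\{K,\epsilon^{-2}\log(1/\delta)\}$. On some such instance, with probability greater than $\delta$,*
$$\mathrm{err}(\pi)>c\min\Big\{1,\sqrt{\Big(\frac1\ell+\frac{m_0}N\Big)\log\frac2\epsilon}\Big\}.$$

*Proof Sketch.* For (a), the adversary reads the answers of $\epsilon K$ good voters, draws false weights from the posterior given those answers, and votes according to the false weights. The true and false weights then have equally large and equally plausible sets of supporters. In effect, the learner is left with $\epsilon N$ votes.

For (b), we take two nearby weight vectors. A voter with few queries has answers that fit both vectors with probability of order $\epsilon$, which is enough to cancel the honest majority. The budget allows only a few voters with many queries, too few for their majority to be reliable. ∎

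The complete proof is in Appendix A.5.

**Corollary 11.** *Let $n\ge100$, $\epsilon\le1/2$ and $e^{-n}\le\delta\le1/32$, with $(1-\epsilon)K/2$ an integer. Up to factors depending only on $b$ and $\kappa$, the smallest error that a passive algorithm can guarantee with probability $1-\delta$ is*
$$\min\Big\{1,\sqrt{\frac{n/\epsilon+m_*\log(2/\epsilon)}N}\Big\}.$$

*Proof.* The upper bound follows from Theorem 8 and the fact that the uniform vector always has error at most 1. For the lower bound, apply Theorem 10 with $\ell=|E|$. Then $1/\ell=k/N$, and $m_*=O(k+m_0)$. ∎

**Remark.** If $\epsilon>1/2$ and $k\le n$, then $m_*=O(n)$, and part (a) alone shows that PSR is optimal.

### 3.3 Two Rounds of Queries

The attack in Theorem 10(a) fits the false weights to good votes that the learner later relies on. It fails if the runoff uses queries that are chosen and answered after the candidates are fixed.

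**Theorem 12.** *Let $k\ge2$ and $K\ge2m_*$. There is an algorithm that uses two rounds of queries and at most $k$ votes per edge in total, and that achieves*
$$\mathrm{err}(\pi)=O\bigg(b^2\kappa\sqrt{\frac{n+m_*\log(2/\epsilon)}N}\bigg)$$
*with probability at least $1-2\delta$. In each round, the adversary may see all queries and good votes up to and including that round.*

The proof is in Appendix A.6.

### 3.4 Comparison with Datar, Rajkumar and Augustine

The table takes $p=\Theta(\log n/n)$, fixed $\epsilon$ and polynomially small failure probability. Error entries omit constant factors.

| | FBSR [1] | PSR |
|---|---|---|
| Votes per edge required | $\Omega(\log n)$ | $1$ |
| Error at $k=1$ | no guarantee | $b^2/\sqrt{\log n}$ |
| Error at $k=\Theta(\log n)$ | $b^{5/2}$ | $b^2/\log n$ |
| Error for $(\log n)^{3/2}\le k\le n$ | $b^{5/2}\sqrt{\log\log n/\log n}$ | $b^2/\sqrt{k\log n}$ |
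| Time for fixed $b$ and polylogarithmic $k$ | $O(n^2)$ | $n\,\mathrm{polylog}\,n$ |

Thus sub-logarithmic $k$ is possible, which answers the first question of [1]. Theorem 10(a) answers the second: reaching a small error $\alpha$ with probability above $3/4$ requires $k=\Omega(1/(\epsilon\alpha^2np))$ votes per edge.

With $m=m_*$, PSR asks much more of each panelist than FBSR does, namely $N/m$ comparisons on average. Theorem 10(b) shows that this is unavoidable. With $O(\log n)$ queries per voter, the error is $\Omega(1/\sqrt{\log n})$ however large $k$ is. If light workloads matter and $K\ge n$, one can run PSR with $k=1$ and $m=n$. Each panelist then answers $O(\log n)$ queries on average, and the error is $O(b^2/\sqrt{\log n})$.

## 4 Conclusion and Further Work

A Byzantine minority bounded away from one half costs only a constant factor in the accuracy of BTL estimation, even with one vote per edge. Corollary 11 gives the order of the cost as the minority approaches one half.

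We have not determined the optimal dependence on $b$ or $\kappa$, or the optimal error when $F/K\to0$ and $k\gg n$. Optimal entrywise bounds, which would yield guarantees for identifying the top objects, also remain open. Our results are theoretical: the constants are not optimized, and we have not evaluated PSR experimentally.

## References

1. A. Datar, A. Rajkumar, J. Augustine. Byzantine spectral ranking. NeurIPS, 2022. arXiv:2211.07902.
2. S. Negahban, S. Oh, D. Shah. Rank Centrality: ranking from pairwise comparisons. *Operations Research*, 2017.
3. Y. Chen, J. Fan, C. Ma, K. Wang. Spectral method and regularized MLE are both optimal for top-K ranking. *Annals of Statistics*, 2019.
4. C. Suh, V. Tan, R. Zhao. Adversarial top-K ranking. arXiv:1602.04567.
5. A. Agarwal, S. Agarwal, S. Khanna, P. Patil. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. ICML, 2020.
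6. Y. Yang, A. Chen, L. Orecchia, C. Ma. Top-K ranking with a monotone adversary. COLT, 2024.
7. D. Lee, A. Makur, J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854.
8. M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
9. I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
10. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
11. J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA, 2009. arXiv:0806.4404.
12. G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. European Math. Soc.*, 2020.
13. G. Lecué, M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 2020.
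14. I. Diakonikolas, D. Kane, T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.
15. H. Chen, D. N. Sridharan, D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
16. T. Peng, M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
18. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
19. R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

## A Appendix

### A.1 Proof of Lemma 5

Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

- **Sampling without replacement** [17, Theorem 4]. The expectation of a convex function of a sample sum is no larger without replacement than with replacement.
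- **Nets.** The unit ball of any norm in dimension at most $n$ has a $1/2$-net, in that norm, of size at most $5^n$. The maximum of a linear functional on the ball is at most twice its maximum on the net.
- **Pietsch factorization** [11, Theorem 2.2]. Every real matrix $B$ can be written as $B'D$, where $D$ is nonnegative and diagonal, $\operatorname{tr}D^2=1$, and $\|B'\|\le\sqrt2\,\|B\|_{\infty\to2}$.

**Part (i).** If $m=K$, the claim holds surely. Otherwise $m\ge8\epsilon^{-2}\log(2/\delta)$. The good fraction of the population is at least $1/2+\epsilon/2$, so Hoeffding's inequality bounds the failure probability by $e^{-2m(\epsilon/4)^2}\le\delta/2$.

**Tail bounds for a fixed set.** From now on, condition on the panel. Fix $S\subseteq H$ and $u\in\mathbf 1^\perp$, and write $q=|S|/m$ and $Z_S=\sum_{v\in S}Z_v$. Then $\frac km\langle u,Z_S\rangle=Y-\mathbb EY$, where
$$Y=\sum_eu_e\sum_{v\in S\cap A_e}y_{v,e}.$$
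Different edges contribute independently. For real $t$, let $\varphi_e=\mathbb E\exp(tu_ey_{v,e})$ for a good voter $v$. The function $x\mapsto\varphi_e^{\,x}$ is convex, so
$$\mathbb Ee^{tY}=\prod_e\mathbb E\,\varphi_e^{|S\cap A_e|}\le\prod_e(1-q+q\varphi_e)^k .$$
The right side is the moment generating function of $Y'=\sum_e\sum_{l=1}^ku_e\zeta_{e,l}$. Here the $\zeta_{e,l}$ are independent, and each is a good vote on $e$ with probability $q$ and zero otherwise. Also $\mathbb EY'=\mathbb EY$.

The Hoeffding and Bernstein bounds for $Y'$ use only its moment generating function, so they apply to $Y$. Each summand of $Y'$ lies in $[-|u_e|,|u_e|]$, and the second moments add up to $qk\|u\|_L^2$. Hence, for $T>0$, each of the following fails with probability at most $e^{-T}$:
$$\tfrac km\langle u,Z_S\rangle\le\|u\|_L\sqrt{2kT},\tag{1}$$
$$\tfrac km\langle u,Z_S\rangle\le\|u\|_L\sqrt{2qkT}+\|u\|_E\,T.\tag{2}$$

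**Part (ii).** Apply (1) with $T=m+4n$ to all $S\subseteq H$ and to a $1/2$-net of the Euclidean unit ball of $\mathbf 1^\perp$. The total failure probability is at most $2^m5^ne^{-T}\le e^{-n}/4\le\delta/4$. Since $Z_S\in\mathbf 1^\perp$ and $\|u\|_L^2\le2d_{\max}\|u\|^2$, outside this failure event
$$\|Z_S\|\le4m\sqrt{d_{\max}T/k}\quad\text{for all }S\subseteq H.$$
Let $B$ have columns $Z_v$, $v\in H$. A signed sum of columns is a difference of two subset sums, so $\|B\|_{\infty\to2}\le8m\sqrt{d_{\max}T/k}$. Take a Pietsch factorization $B=B'D$, and let $I=\{v\in H:D_{vv}^2\le4/m\}$. At most $m/4$ indices are excluded, so $|I|\ge m/4$ under (i). Finally,
$$\Big\|\sum_{v\in I}Z_vZ_v^\top\Big\|\le\frac4m\|B'\|^2\le\frac{512\,m\,d_{\max}T}k=m\sigma^2 .$$

**Part (iii).** Now take $q=s/m\ge\epsilon/4$ and $T=s\log(em/s)+4n$. Then
$$\frac T{qk}\le\frac{m\log(4e/\epsilon)+16n/\epsilon}k\le R .$$
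Dividing (2) by $qk$ gives
$$\tfrac1s\langle u,Z_S\rangle\le\sqrt{2R}\,\|u\|_L+R\|u\|_E=\nu(u)/2.$$
Apply this to all of the at most $(em/s)^s$ sets $S$ and to a $1/2$-net of the unit ball of the norm $\nu$. The total failure probability is at most $5^ne^{-4n}\le\delta/4$. Passing from the net to the ball costs a factor of 2, and homogeneity gives (iii).

The three failure probabilities add up to at most $\delta$. ∎

### A.2 Proof of Lemma 6

The argument follows the approach of [9]. Let $W=\sum_{v\in I}a_v$. Whenever $W>0$, define
$$\bar X_I=\frac1W\sum_{v\in I}a_vX_v,\qquad\xi=\bar X_I-\bar X,\qquad\Sigma_I=\sum_{v\in I}a_v(X_v-\bar X_I)(X_v-\bar X_I)^\top .$$
All weights lie in $[0,1]$. Hence (ii) gives
$$\Sigma_I+W(\bar X_I-\mu)(\bar X_I-\mu)^\top=\sum_{v\in I}a_vZ_vZ_v^\top\preceq m\sigma^2\,\mathrm{Id},\tag{3}$$
and the definition of $\Sigma$ gives
$$\Sigma_I+W\xi\xi^\top=\sum_{v\in I}a_v(X_v-\bar X)(X_v-\bar X)^\top\preceq\Sigma.\tag{4}$$

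Consider one round. Put $t=\sum_{j\le16}\langle u_j,\xi\rangle^2/\lambda_j$. Evaluating $W\xi\xi^\top\preceq\Sigma$ at the vector $\sum_{j\le16}\langle u_j,\xi\rangle u_j/\lambda_j$ gives $Wt^2\le t$, so $Wt\le1$. By (3) and (4),
$$\sum_{v\in I}a_v\tau_v=\sum_{j\le16}\frac{u_j^\top\Sigma_Iu_j}{\lambda_j}+Wt\le2,\qquad\text{whereas}\qquad\sum_va_v\tau_v=16 .$$
So at most one eighth of the weight removed in the round comes from $I$. The total weight removed over all rounds is at most $m$. By induction, $W\ge m/4-m/8=m/8$ throughout. Each round sets a positive weight to zero, so there are at most $m$ rounds.

At termination, $P$ has rank at most 15. With $P^\perp=\mathrm{Id}-P$, we have $\|P^\perp\Sigma P^\perp\|\le16m\sigma^2$. Then (4) gives $\|P^\perp\xi\|^2\le128\sigma^2$, and (3) gives $\|\bar X_I-\mu\|^2\le8\sigma^2$. Therefore
$$\|P^\perp(\bar X-\mu)\|^2\le(\sqrt{128}+\sqrt8)^2\sigma^2=200\sigma^2 .$$
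By (ii), $\sum_{v\in I}\|PZ_v\|^2\le15m\sigma^2$, so some $v\in I$ has $\|PZ_v\|^2\le60\sigma^2$. For this $v$, the orthogonal decomposition $z_v-\mu=PZ_v+P^\perp(\bar X-\mu)$ completes the proof. ∎

### A.3 Proof of Lemma 7

For $|t|\le\log b$, the second derivative of $2\log\cosh(t/2)$ is $2e^t/(1+e^t)^2\in[1/(2b),1/2]$. Thus $L/(2b)\preceq\nabla^2\Phi\preceq L/2$ on the convex set $\mathcal B$, and
$$\mathcal D(x)\ge\frac{\|x-\theta\|_L^2}{4b}\ge\frac{\lambda\|x-\theta\|^2}{4b}\qquad(x\in\mathcal B).\tag{5}$$
For $x\in\mathcal B$ we also have $\|x-\theta\|_E\le2\log b$. Hence
$$\nu(x-\theta)\le\sqrt{32bR\,\mathcal D(x)}+4R\log b\le\tfrac12\mathcal D(x)+20bR.\tag{6}$$

Fix $u\in\mathbf 1^\perp$. At least $m/2$ panelists have $\langle u,Z_v\rangle$ at or above the median. By (i), at least $s$ of them are good. Averaging over $s$ such voters and using (iii) gives $\operatorname{med}_v\langle u,Z_v\rangle\le\nu(u)$. The same holds for $-u$, so $|\operatorname{med}_v\langle u,Z_v\rangle|\le\nu(u)$.

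Write $M(x,x')=\operatorname{med}_v[f_v(x)-f_v(x')]$. For every panelist,
$$f_v(x)-f_v(x')=\mathcal D(x)-\mathcal D(x')-\langle x-x',Z_v\rangle .$$
By the triangle inequality for $\nu$ and by (6), all $x,x'\in\mathcal C$ satisfy
$$|M(x,x')-\mathcal D(x)+\mathcal D(x')|\le\nu(x-x')\le\tfrac12\mathcal D(x)+\tfrac12\mathcal D(x')+40bR .$$
Let $x^*$ minimize $\mathcal D$ over $\mathcal C$. By the choice of $\hat\theta$,
$$\tfrac12\mathcal D(\hat\theta)-\tfrac32\mathcal D(x^*)-40bR\le M(\hat\theta,x^*)\le\max_{x'\in\mathcal C}M(x^*,x')\le\tfrac32\mathcal D(x^*)+40bR .$$
Rearranging proves the lemma. ∎

### A.4 Proofs of Theorem 8 and Corollary 9

**Error.** Work on the event of Lemma 5. Let $v$ be given by Lemma 6, and let $x$ be its candidate. Comparing the objective in Step 3 at $x$ and at $\theta$, and then using (5), gives
$$\mathcal D(x)\le\langle z_v-\mu,x-\theta\rangle+\frac nk\le\frac12\mathcal D(x)+\frac{2b\|z_v-\mu\|^2}\lambda+\frac nk .$$
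Hence
$$\min_{x\in\mathcal C}\mathcal D(x)\le\frac{1040\,b\sigma^2}\lambda+\frac{2n}k=O\Big(\frac{b\kappa(n+m)}k\Big).\tag{7}$$
Since $(n+m)/k\le R$ and $\kappa\ge1/2$, Lemma 7 gives $\mathcal D(\hat\theta)=O(b\kappa R)$.

The map $x\mapsto\pi(x)=(e^{x_i}/\sum_je^{x_j})_i$ has Jacobian $\operatorname{diag}(\pi(x))-\pi(x)\pi(x)^\top$. On $\mathcal B$ its norm is at most $\max_i\pi_i(x)\le b/n$. Using $\|\tilde\pi\|^2\ge1/n$, then (5), and then $n\lambda\ge2|E|/\kappa$, we obtain
$$\mathrm{err}(\pi)^2\le n\|\pi-\tilde\pi\|^2\le\frac{b^2}n\|\hat\theta-\theta\|^2\le\frac{4b^3\mathcal D(\hat\theta)}{n\lambda}\le\frac{2b^3\kappa\,\mathcal D(\hat\theta)}{|E|}.\tag{8}$$
This is $O(b^4\kappa^2R/|E|)$, as claimed.

**Running time.** The vectors $X_v$ have at most $2N$ nonzero entries in total, so their Gram matrix costs $O(mN)$. Each filter round can be carried out on that matrix in $O(m^3)$ operations. Forming all the $z_v$ costs $O(mn)$.

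Each program in Step 3 is $d_{\max}$-smooth and $\lambda/(2b)$-strongly convex on $\mathcal B$. After $t$ steps from the origin, projected gradient descent with step $1/d_{\max}$ has objective gap at most $\frac12d_{\max}(1-\frac1{2b\kappa})^t\,n\log^2b$. So $O(b\kappa\log(bN))$ steps suffice.

A gradient costs $O(|E|)$. To project $y\in\mathbf 1^\perp$ onto $\mathcal B$, clip its coordinates to the best interval of length $\log b$. The result lies in $\mathbf 1^\perp$, because the constraint on $\max_i x_i-\min_i x_i$ is invariant under shifts. The best interval minimizes a convex piecewise quadratic function with $2n$ breakpoints, so it can be found in $O(n\log n)$ operations.

Finally, the runoff costs $O(mN+m^3)$. Adding these costs proves Theorem 8. ∎

**Erdős-Rényi graphs.** The matrix Chernoff bound [18] applies to a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $B$. If the mean of the sum has least eigenvalue $\Lambda$, then the sum has least eigenvalue below $\Lambda/2$ with probability at most $re^{-\Lambda/(8B)}$.

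Apply this to $L$ on $\mathbf 1^\perp$, with $B=2$ and $\Lambda=np$. We get $\lambda\ge np/2$ except with probability $ne^{-np/16}$. The scalar Chernoff bound gives $d_{\max}\le2np$ except with probability $ne^{-np/3}$. Then $\kappa\le4$ and $|E|=\frac12\operatorname{tr}L\ge n^2p/8$, so Theorem 8 gives the first claim of Corollary 9. Under the additional hypotheses,
$$m_*\log(2/\epsilon)=O\big(n\log(2/\epsilon)+\epsilon^{-2}(\log n)^2\big)=O(n/\epsilon),$$
which gives the second. ∎

**Unknown skew.** We use Lepski's method. Write the bound of Theorem 8 as $\rho b^2$. Run Steps 3 and 4 with $b_j=2^j$ for $j=1,\dots,J$, where $J$ is the first positive index with $\rho b_J\ge1$. Call the outputs $\pi^{(j)}$. Return the first $\pi^{(j)}$ that satisfies $\sqrt n\,\|\pi^{(j)}-\pi^{(j')}\|\le2\rho b_{j'}^2$ for all $j<j'\le J$.

The event of Lemma 5 does not depend on the value of $b$ supplied to the algorithm. On that event, (8) gives $\sqrt n\,\|\pi^{(j)}-\tilde\pi\|\le\rho b_j^2$ for all $j$ with $b_j\ge b$. If $b\le b_J$, the first such index passes the test, and the returned vector has error at most $3\rho(2b)^2$. If $b>b_J$, both the returned vector and $\tilde\pi$ have entries in $[0,b/n]$, so the error is at most $b\le\rho b^2$.

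### A.5 Proof of Theorem 10

Let $n'=\lfloor n/2\rfloor\ge n/3$ and $0<\Delta\le1/3$. For $\omega\in\{\pm1\}^{n'}$, define weights
$$w_{2i-1}=1+\Delta\omega_i,\qquad w_{2i}=1-\Delta\omega_i,$$
with $w_n=1$ if $n$ is odd. The skew is at most 2, and the normalized weights are $\tilde\pi^\omega=w/n$. Say that an output *fails for $\omega$* if its relative error with respect to $\tilde\pi^\omega$ exceeds $\Delta/4$. We use two properties of this family.

**Separation.** If $\omega$ and $\omega'$ differ in at least $n'/4$ places, then $\|\tilde\pi^\omega-\tilde\pi^{\omega'}\|\ge\sqrt{2/3}\,\Delta/\sqrt n$. Both vectors have norm at most $4/(3\sqrt n)$. Since $2/3<\sqrt{2/3}$, every output fails for at least one of them.

**Information.** All winning probabilities lie in $[(1-\Delta)/2,(1+\Delta)/2]$. By the inequality
$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)},\tag{9}$$
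the laws of one good vote under any two members of the family have divergence at most $5\Delta^2$.

In both parts we construct a random instance whose weights and Byzantine set are independent of the learner's coins. Averaging then yields a fixed instance.

#### Part (a)

By the Gilbert-Varshamov bound, there is a set $\mathcal W\subseteq\{\pm1\}^{n'}$ with pairwise Hamming distances at least $n'/4$ and $\log|\mathcal W|\ge n'/8\ge n/24$. Set
$$\Delta^2=\min\Big\{\frac19,\frac n{500\,\epsilon N}\Big\}.$$
Draw $\omega$ uniformly from $\mathcal W$. Independently, draw a uniformly random partition of the voters into sets $S,A,B$ of sizes $\epsilon K,F,F$. The voters in $S\cup A$ are good and follow $\omega$. Those in $B$ are Byzantine.

Let $\mathcal T$ consist of the learner's coins, the partition and the answers of $S$. The adversary draws a fresh sample $\omega'$ from the conditional law of $\omega$ given $\mathcal T$. It can do so because this law depends only on the queries to $S$ and their answers. The voters in $B$ then answer according to the BTL model for $\omega'$.

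Given $\mathcal T$, the vectors $\omega$ and $\omega'$ are independent and identically distributed, and their law does not change when $A$ and $B$ are exchanged. Therefore exchanging $(A,\omega)$ with $(B,\omega')$, while keeping every voter's answers fixed, preserves the joint distribution. It follows that the output fails for $\omega$ and for $\omega'$ with the same probability. By separation,
$$2\Pr[\text{the output fails for }\omega]\ge\Pr[\omega'\ne\omega].$$

The expected number of queries to $S$ is at most $\epsilon N$. So the mutual information between $\omega$ and $\mathcal T$ is at most $5\Delta^2\epsilon N\le n/100$. Since $\omega'$ is a randomized function of $\mathcal T$, Fano's inequality gives
$$\Pr[\omega'=\omega]\le\frac{n/100+\log2}{n/24}\le\frac12 .$$
The output therefore fails for $\omega$ with probability at least $1/4$. ∎

#### Part (b)

Consider two worlds, numbered 0 and 1, with $\omega=\mathbf 1$ and $\omega=-\mathbf 1$ respectively. We couple them so that the learner often sees the same answers in both. Set
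$$g=\frac{(1+\epsilon)K}2,\qquad\gamma=\frac{8\epsilon}{3+4\epsilon}\le\frac45,\qquad\beta=\log\frac1{\gamma(2-\gamma)},$$
$$\Delta^2=\min\Big\{\frac19,\ \frac\beta5\max\Big\{\frac1\ell,\frac{m_0}{200N}\Big\}\Big\}.$$
Since $\gamma(2-\gamma)\le\min\{24/25,16\epsilon/3\}$, we have $\beta=\Omega(\log(2/\epsilon))$. It therefore suffices to show that the output fails with probability greater than $\delta$ in one of the worlds. We use the Bretagnolle-Huber inequality
$$\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}\le1-\tfrac12e^{-\mathrm{KL}}.\tag{10}$$

Condition on the learner's coins, which fixes the queries. Call a voter *heavy* if it receives more than $\beta/(5\Delta^2)$ queries, and *light* otherwise. Let $h$ be the number of heavy voters. If the maximum in the definition of $\Delta^2$ is $1/\ell$, then $h=0$. Otherwise $h\le5\Delta^2N/\beta\le m_0/200$. In both cases $h\le m_0/200\le K/8$.

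**Light voters.** Let $P_v^j$ be the law of the whole answer vector of $v$ when $v$ is good in world $j$. For light $v$, the divergence between $P_v^0$ and $P_v^1$ is at most $\beta$, so (10) gives $\mathrm{TV}(P_v^0,P_v^1)\le1-\gamma$. Hence there are distributions $C_v,D_v^0,D_v^1$ with
$$P_v^j=\gamma C_v+(1-\gamma)D_v^j\qquad(j=0,1).\tag{11}$$

**Heavy voters.** Let $Q_r$ be the law of the set of heavy members of a uniformly random $r$-subset of the voters. Reveal the heavy voters one at a time. Suppose that $t<h$ have been revealed and that $x$ of them are members. The next one is a member with probability $(g-x)/(K-t)$ under $Q_g$, and $(F-x)/(K-t)$ under $Q_F$. By (9) and $F\ge K/4$, the divergence at this step is at most
$$\frac{(\epsilon K)^2}{(F-x)(g-t+x)}\le\frac{(\epsilon K)^2}{(K/8)(3K/8)}\le22\epsilon^2 .$$
The chain rule gives $\mathrm{KL}(Q_g\|Q_F)\le22\epsilon^2h$.

Taking complements within the heavy voters turns $Q_F$ into $Q_g$. By (10), we can therefore couple two sets $U_0,U_1$, each with law $Q_g$, so that they partition the heavy voters with probability at least $\frac12e^{-22\epsilon^2h}$.

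**The coupling.** Draw $U_0,U_1$ in this way, and put $g_j=g-|U_j|$. Given these sets, independently draw $J_0\sim\mathrm{Bin}(g_0,\gamma)$, $J_1\sim\mathrm{Bin}(g_1,\gamma)$ and a uniformly random ordering of the light voters.

- In world 0, the good voters are $U_0$ and the first $g_0$ light voters. The last $J_0$ of these light voters are *marked*.
- In world 1, the good voters are $U_1$ and the last $g_1$ light voters. The first $J_1$ of these light voters are *marked*.

Draw one sample from $C_v$ for each light voter $v$. This is its answer in every world in which it is marked. In world $j$, the unmarked good light voters answer independently from $D_v^j$, and the good heavy voters answer independently from $P_v^j$. A Byzantine voter copies its answer from the other world if it is good there, and gives a fixed answer otherwise.

**Each world is a valid instance.** In world $j$, the good set is a uniformly random $g$-subset, whatever the learner's coins are. Given the good set, the number of marked voters is binomial and the marked set is uniform given its size. So each good light voter is marked independently with probability $\gamma$. By (11), the good answers are independent with laws $P_v^j$. The adversary produces the Byzantine answers by sampling from their conditional law given the queries, the good set and the good answers.

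**The worlds often agree.** Since $h\le K/8$, we have $\gamma g_j\ge\gamma(3+4\epsilon)K/8=\epsilon K$, and $\epsilon K=K-2F$ is an integer. A binomial variable is at least the floor of its mean with probability at least $1/2$ [19]. Consider the event that $U_0,U_1$ partition the heavy voters and that $J_0,J_1\ge\epsilon K$. Its probability is at least
$$\tfrac18e^{-22\epsilon^2h}\ge\tfrac18\delta^{0.11}>2\delta,$$
where the last inequality uses $\delta\le1/32$.

On this event, $g_0+g_1=(K-h)+\epsilon K$. So every voter is good in at least one world. Exactly $\epsilon K$ voters, all of them light, are good in both, and these are marked in both. Thus every voter gives the same answers in the two worlds, and the learner returns the same output. By separation, this output fails in at least one world. One of the two failure probabilities therefore exceeds $\delta$. ∎

### A.6 Proof of Theorem 12

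Let $m=m_*$ and $k'=\lfloor k/2\rfloor$. Since $m<K$, we have $m\ge8\epsilon^{-2}\log(2/\delta)$.

In the first round, run Steps 1 to 3 with $k'$ votes per edge. With probability at least $1-\delta$, the candidates satisfy (7) with $k'$ in place of $k$. In the second round, draw a panel of size $m$ from the remaining voters, query it as in Step 1 with $k'$ votes per edge, and run Step 4 on its answers.

The second panel is marginally uniform, so it satisfies (i) with probability at least $1-\delta/2$. Condition on the first round and on the membership of the second panel. The set $\mathcal C$ is now fixed, while the new assignments and good votes are fresh.

The proof of Lemma 7 uses (iii) only for the at most $m^2$ differences of candidates. Apply (2), with $k'$ in place of $k$, to these vectors and to all good sets of size $s$, taking
$$T=s\log(em/s)+\log(2m^2/\delta).$$
With probability at least $1-\delta/2$, (iii) holds for these differences with $R$ replaced by
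$$R'=\frac{mT}{sk'}\le\frac{m\log(4e/\epsilon)+(4/\epsilon)\log(2m^2/\delta)}{k'}=O\Big(\frac{m\log(2/\epsilon)}k\Big).$$
Here we used $\epsilon^{-1}\log(2/\delta)\le m$ and $\epsilon^{-1}\log m\le\sqrt m\log m\le m$.

The proof of Lemma 7, together with (7), now gives
$$\mathcal D(\hat\theta)=O\Big(\frac{b\kappa\,(n+m\log(2/\epsilon))}k\Big).$$
Substituting this into (8) completes the proof. ∎
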